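\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{assump}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathscr{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\WF}{\operatorname{WF}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
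\title[Hyperbolic attractors under fast sampling and small noise]{Uniform-in-time statistics of hyperbolic attractors under fast periodic sampling and small white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a smooth feedback system that is sampled with period $\delta$ and perturbed by white noise of size $\eps$. The ideal closed loop is assumed to have a uniformly hyperbolic, possibly chaotic, attractor. The noise is nondegenerate on the attractor and satisfies a confinement condition. No relation between $\eps$ and $\delta$ is imposed, and $\eps=0$ is allowed. For smooth initial densities, we prove that expectations of smooth observables converge uniformly in time if and only if the attractor is mixing. If correlations decay at some polynomial rate, these expectations have an expansion to every order in $\delta$ and $\eps^2$ with time-independent remainders. For long-run averages along almost every trajectory, we obtain an expansion to every order with no mixing assumption. As an application, a smooth one-step integrator of order $p$ computes long-run averages on any uniformly hyperbolic attractor with error $O(\delta^p)$, for almost every initial point, and this error has a complete asymptotic expansion.
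\end{abstract}
\maketitle

\section{Introduction}
This paper is about the long-time behavior of the controlled stochastic differential equation ({\sc sde})
\begin{equation}\label{E:SDE}
dX_t=\left\{f(X_t)+g(X_t)\kappa(X_{\pi_\delta(t)})\right\}dt+\eps\sigma(X_t)\,dW_t,\qquad \pi_\delta(t)\triangleq\delta\lfloor t/\delta\rfloor,
\end{equation}
in $\BR^d$. The feedback $\kappa$ is evaluated at the times $n\delta$ and held constant in between, and $W$ is a Brownian motion. Removing both the sampling and the noise gives the ideal closed loop
\begin{equation}\label{E:ODE}
\dot x_t=b(x_t),\qquad b\triangleq f+g\kappa,\qquad x_0=X_0.
\end{equation}

Dhama and Spiliopoulos \cite{DS24} proved a Law of Large Numbers ({\sc lln}) and a first-order expansion of $X_t$ about $x_t$, both uniform in $t\ge0$, when $\delta/\eps$ has a finite limit. In their expansion, sampling acts as an additional drift $-\frac\delta2\,g\,D\kappa\,b$. They assume that $f$ is globally contractive and dominates the feedback. They point out that they could not relax this hypothesis, although their simulations suggest that the results hold more widely.

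We ask what remains true at the opposite extreme, when the closed loop is chaotic. Nearby trajectories then separate exponentially, so the comparison has to be made between statistics. Suppose that \eqref{E:ODE} has a uniformly hyperbolic attractor, and that the noise satisfies the nondegeneracy and confinement conditions of Assumption \ref{A:noise}. Our main results (Theorems \ref{T:UIT} and \ref{T:AVG}) state that, for smooth bounded $\varphi$ and every $N$,
\begin{align}
\sup_{t\in\delta\BZ^+}\Big|\BE\varphi(X_t)-\sum_{i+j\le N}\delta^i\eps^{2j}a_{ij}(t)\Big|&\le C(\delta+\eps^2)^{N+1},\label{E:UIT}\\
\limsup_{n\to\infty}\Big|\frac1n\sum_{k<n}\varphi(X_{k\delta})-\sum_{i+j\le N}\delta^i\eps^{2j}c_{ij}\Big|&\le C(\delta+\eps^2)^{N+1}.\label{E:AVG}
\end{align}
The bound \eqref{E:UIT} requires a smooth initial density and some polynomial rate of mixing. The bound \eqref{E:AVG} holds along almost every trajectory and requires no mixing. Both allow any relative size of $\eps$ and $\delta$, including $\eps=0$. The coefficient of $\delta$ is the statistical response of the closed loop to the drift found in \cite{DS24}. We also show that the uniform-in-time {\sc lln} for expectations holds exactly when the attractor is mixing (Theorem \ref{T:LLN}).

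For $f=0$, $g=I$ and $\eps=0$, equation \eqref{E:SDE} is Euler's method. Our question therefore contains an old one from numerical analysis: do simulations of a chaotic flow have the right long-run statistics, and to what order? See \cite{Rei99,Tup05}. Corollary \ref{C:num} answers it for all uniformly hyperbolic attractors and all smooth one-step methods.

The difficulty is that the sampled system is not a flow. For $\eps=0$ it is a map with a neutral direction, inherited from the direction of $b$. Structural stability and the spectral perturbation theory of hyperbolic systems do not apply to this map, and it may have several physical measures. We avoid proving any quantitative ergodicity for \eqref{E:SDE}. We show only that the law of $X_{n\delta}$ stays smooth in the unstable directions, uniformly in $n,\eps,\delta$, up to a negligible error. We then build correctors from the ideal flow. They are distributions, but they are singular only in directions in which the law is smooth. They can therefore be cut off at frequency $(\delta+\eps^2)^{-1/4}$ at no cost to any order, and after this an ordinary Taylor expansion applies.

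We now describe the closest earlier work. Fluctuations of \eqref{E:SDE} on bounded time intervals are studied in \cite{DP23}, and random sampling times in \cite{IK26}. For a fixed noise level, expansions of discretization errors at large times go back to Talay and Tubaro \cite{TT90}; see also \cite{MST10,DF12}. We use the algebraic scheme of these papers, but their constants are not uniform as $\eps\to0$. For hyperbolic flows, zero-noise limits are treated in \cite{Kif88}, and the response to a change of the vector field in \cite{Rue08,BL07}. Dyatlov and Zworski \cite{DZ15} analyze the spectrum of an Anosov vector field plus a small Laplacian. None of these perturbations involves sampling. Reich \cite{Rei99} uses backward error analysis and shadowing to control numerical averages over long but finite times. The nearest result is due to Dolgopyat \cite{Dol04}, who proved first-order differentiability of $u$-Gibbs states at the time-one map of a rapidly mixing Anosov flow. For such flows and $\eps=0$, it essentially gives the first-order term in \eqref{E:AVG}. To our knowledge, the expansions to all orders, their joint validity in $(\eps,\delta)$, and the absence of a mixing hypothesis in \eqref{E:AVG} are new.

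Smoothness along unstable directions is the defining property of the measures of Pesin and Sinai \cite{PS82}, and it is also the starting point of \cite{Dol04}. Our way of measuring it comes from the microlocal approach to hyperbolic dynamics \cite{BT07,FS11,DZ16,DG16}.

Section \ref{S:main} contains the assumptions, the main results and the application. In Section \ref{S:LLN} we state the building blocks and prove the {\sc lln}. Section \ref{S:exp} proves the two expansions. The building blocks are proved in Section \ref{S:supp}.

\subsection*{Notation and conventions}
We write $\triangleq$ for a definition, $\BZ^+=\{0,1,\dots\}$, and $\nu(v)=\int v\,d\nu$. The norm of the Sobolev space $H^s(\BR^d)$ is $\|\cdot\|_s$, and $\|\cdot\|_\infty$ is the supremum norm. We set $\eta\triangleq\delta+\eps^2$. For $\alpha=(i,j)$ we set $|\alpha|=i+j$ and $\sm^\alpha=\delta^i\eps^{2j}$. Positive constants $C,c$ may vary between occurrences, and never depend on time, $\eps$ or $\delta$. We use the standard calculus of pseudodifferential operators and wavefront sets \cite[Chapter 8 and Section 18.1]{Hor}.

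\section{Problem Statement, Main Results and Application}\label{S:main}
\subsection{Problem Statement and Assumptions}
The coefficients $f,g,\kappa,\sigma$ are $C^\infty$ and $\kappa$ is bounded. We take $\eps\ge0$ and $\delta>0$, and $X_0$ is independent of $W$. The flow of $b$ is denoted by $\phi_t$.

\begin{assump}\label{A:hyp}
The flow has a compact, invariant, asymptotically stable set $\Lambda$ which contains a dense forward orbit and no zero of $b$. Over $\Lambda$ there is a continuous invariant splitting $\BR^d=E^s\oplus\BR b\oplus E^u$ such that, for some $\lambda>0$,
\[
\|D\phi_t|_{E^s}\|+\|D\phi_{-t}|_{E^u}\|\le Ce^{-\lambda t},\qquad t\ge0.
\]
\end{assump}

Let $\cA$ be the basin of attraction of $\Lambda$. By the theorem of Bowen and Ruelle \cite{BR75}, there is an invariant probability measure $\mu$ with support $\Lambda$, the Sinai--Ruelle--Bowen measure, such that for continuous $\varphi$,
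\begin{equation}\label{E:SRB}
\frac1t\int_0^t\varphi(\phi_\tau(x))\,d\tau\longrightarrow\mu(\varphi)\quad\text{for Lebesgue-almost every }x\in\cA.
\end{equation}

\begin{assump}\label{A:noise}
The matrix $\sigma\sigma^\top$ is positive definite on $\Lambda$, and one of the following holds.
\begin{enumerate}
\item[(a)] The support of $\sigma$ is a compact subset of $\cA$.
\item[(b)] The basin $\cA$ is dense in $\BR^d$, $\sigma$ is bounded, $\sigma\sigma^\top$ is positive definite everywhere, and $x\cdot\{f(x)+g(x)\kappa(y)\}\le C-c|x|^2$ for all $x,y$.
\end{enumerate}
\end{assump}

\begin{assump}\label{A:mix}
There are $a>0$ and $k\ge1$ such that, for all $\varphi,\psi\in C_c^\infty(\BR^d)$ and $t\ge1$,
\[
|\mu(\psi\cdot\varphi\circ\phi_t)-\mu(\psi)\mu(\varphi)|\le Ct^{-a}\|\psi\|_{C^k}\|\varphi\|_{C^k}.
\]
\end{assump}

\begin{remark}
Some confinement is needed, since the noise could otherwise move the system to a different attractor. Case (b) allows additive noise. When $\eps=0$ the coefficient $\sigma$ plays no role, so Assumption \ref{A:noise} is no restriction.
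\end{remark}

\begin{remark}
Assumption \ref{A:mix} is used only where stated. It is typical for chaotic attractors: for an open and dense set of Axiom A flows, correlations on every nontrivial basic set decay faster than any power \cite{FMT07}; see also \cite{Dol98}.
\end{remark}

\subsection{Main Results}
An \emph{observable} is a bounded real function $\varphi\in C^\infty(\BR^d)$. A \emph{smooth initial law} is a law of $X_0$ with a density $\rho\in C_c^\infty(\cA)$.

\begin{theorem}[Law of Large Numbers Type Result]\label{T:LLN}
Suppose that Assumptions \ref{A:hyp} and \ref{A:noise} hold. Then
\begin{equation}\label{E:LLN}
\lim_{(\eps,\delta)\to0}\ \sup_{t\ge0}\,|\BE\varphi(X_t)-\BE\varphi(x_t)|=0
\end{equation}
for every observable and every smooth initial law if and only if the flow is mixing with respect to $\mu$.
\end{theorem}

The first-order terms of the expansions involve the operators
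\begin{equation}\label{E:L}
L_0\triangleq b\cdot\nabla,\qquad L_{10}\triangleq-\tfrac12(g\,D\kappa\,b)\cdot\nabla,\qquad L_{01}\triangleq\tfrac12\operatorname{tr}(\sigma\sigma^\top D^2).
\end{equation}

\begin{theorem}[Uniform-in-Time Expansion]\label{T:UIT}
Suppose that Assumptions \ref{A:hyp}, \ref{A:noise} and \ref{A:mix} hold. Fix an observable $\varphi$ and a smooth initial law. There are bounded functions $a_{ij}$ on $[0,\infty)$, independent of $\eps$ and $\delta$, with the following property. For every $N\in\BZ^+$ there is $C$ such that \eqref{E:UIT} holds for all sufficiently small $\eps\ge0$ and $\delta>0$. Moreover $a_{00}(t)=\BE\varphi(x_t)$, and
\[
a_\alpha(t)=\int_0^t\BE\big[L_\alpha(\varphi\circ\phi_\tau)(x_{t-\tau})\big]\,d\tau\qquad\text{for }|\alpha|=1.
\]
\end{theorem}

\begin{theorem}[Expansion of Long-Run Averages]\label{T:AVG}
Suppose that Assumptions \ref{A:hyp} and \ref{A:noise} hold, and fix an observable $\varphi$. There are numbers $c_{ij}$, with $c_{00}=\mu(\varphi)$, having the following property. For every $N\in\BZ^+$ and compact $K_0\subset\cA$ there is $C$ such that, for all sufficiently small $\eps\ge0$ and $\delta>0$, the bound \eqref{E:AVG} holds
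\begin{itemize}
\item almost surely for every initial point in $K_0$, if $\eps>0$;
\item for Lebesgue-almost every initial point in $K_0$, if $\eps=0$.
\end{itemize}
For $|\alpha|=1$ we have $c_\alpha=\mu(L_\alpha u)$, where $L_0u=\mu(\varphi)-\varphi$, both in the sense of Proposition \ref{P:flow}. If Assumption \ref{A:mix} also holds, then $c_\alpha=\int_0^\infty\mu\big(L_\alpha(\varphi\circ\phi_t)\big)\,dt$ for $|\alpha|=1$.
\end{theorem}

\begin{remark}[Interpretation]
For $\eps>0$ the averages in \eqref{E:AVG} converge to the mean of $\varphi$ under a stationary law (Lemma \ref{L:conf}), and the theorem expands this mean. For $\eps=0$ we do not claim that the averages converge, and the exceptional null set may depend on $\delta$. The theorem says that all their limit points agree to every order in $\delta$. The formula for $c_{10}$ is Ruelle's response formula \cite{Rue08} evaluated on the sampling drift.
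\end{remark}

\subsection{An application to numerical integration}
The following statement covers all Runge--Kutta methods, explicit or implicit. It is proved at the end of Section \ref{S:exp}.

\begin{corollary}\label{C:num}
Let $b$ be a smooth vector field satisfying Assumption \ref{A:hyp}. Let $\Phi_\delta(x)$ be $C^\infty$ in $(\delta,x)$ near $\{0\}\times\BR^d$, with $\Phi_\delta=\phi_\delta+O(\delta^{p+1})$ locally uniformly, for an integer $p\ge1$. For each observable $\varphi$ there are numbers $c_p,c_{p+1},\dots$ such that, for every $N\ge p$ and compact $K_0\subset\cA$,
\[
\limsup_{n\to\infty}\Big|\frac1n\sum_{k<n}\varphi(\Phi_\delta^k(x))-\mu(\varphi)-\sum_{i=p}^Nc_i\delta^i\Big|\le C\delta^{N+1}
\]
for each sufficiently small $\delta$ and almost every $x\in K_0$. If Assumption \ref{A:mix} holds, then also $\sup_n|\BE\varphi(\Phi_\delta^n(X_0))-\BE\varphi(x_{n\delta})|\le C\delta^p$ for each smooth initial law and small $\delta$.
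\end{corollary}

In particular, Richardson extrapolation of long-run averages is valid to every order in this setting.

\subsection{An example}
The sampling bias does not vanish in general. Identify $\BR^2$ with $\mathbb C$, and let $f=0$, $g=I$, $\eps=0$. Near the unit circle $\Lambda$, take $\kappa(z)=iz+(1-|z|^2)z$ and $\varphi=|z|^2$. The sampled map $z\mapsto z+\delta\kappa(z)$ has the attracting circle
\[
|z|^2=1+\frac{1-\sqrt{1-\delta^2}}{\delta}=1+\frac\delta2+\frac{\delta^3}8+\cdots.
\]
Here $u=\log|z|$, and $L_{10}=\frac12z\cdot\nabla$ on $\Lambda$. Thus $\mu(L_{10}u)=\frac12$, in agreement with Theorem \ref{T:AVG}.

\section{{\sc lln} Type Result: Proof of Theorem \ref{T:LLN}}\label{S:LLN}
Assumptions \ref{A:hyp} and \ref{A:noise} are in force from now on. All three theorems rest on Lemma \ref{L:conf} and Propositions \ref{P:law} and \ref{P:flow}, which we state after fixing the framework.

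\subsection{The framework}
Fix a compact set $K_0\subset\cA$ containing the initial data. By the converse Lyapunov theorem \cite{Wil69}, there is a smooth proper function $V:\cA\to[0,\infty)$ that vanishes exactly on $\Lambda$ and satisfies $L_0V<0$ elsewhere. Scale it so that $\{V<1\}$ contains $K_0$, and also $\supp\sigma$ in case (a). Put
\[
K\triangleq\{V\le2\},\qquad\cU\triangleq\{V<3\}.
\]
Choose $\chi,\chi_1\in C_c^\infty(\cU;[0,1])$ with $\chi=1$ near $K$ and $\chi_1=1$ near $\supp\chi$.

The \emph{localized system} is obtained by multiplying $f,g,\sigma$ by a function in $C_c^\infty(\BR^d)$ that equals one near $\overline\cU$. From now on $\phi_t$ is the localized flow, which has the same forward orbits in $\overline\cU$. We write $U_tv\triangleq v\circ\phi_t$ for $t\ge0$.

The tangent spaces of the strong stable manifolds extend $E^s$ to a continuous, invariant, uniformly contracted bundle over $\overline\cU$; see \cite{FH19} for the hyperbolic theory used here. Let $E^{cs}\triangleq E^s\oplus\BR b$, and define
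\[
\cC_r\triangleq\{(x,\xi):x\in\overline\cU,\ \xi\ne0,\ |\operatorname{proj}_{E^{cs}(x)}\xi|\le r|\xi|\},\qquad\Gamma\triangleq\cC_0.
\]
The set $\Gamma$ is closed, conic and invariant. It consists of the directions in which $U_t\varphi$ oscillates for large $t$. Our correctors will belong to
\[
\cE\triangleq\{u\in\cD'(\cU):\WF(u)\subset\Gamma\}.
\]

Let $\Psi$ be the class of classical pseudodifferential operators of order zero whose kernels have compact support in $\cU\times\cU$. Call $\cS\subset\cE$ \emph{bounded} if it is bounded in $\cD'(\cU)$ and $\sup_{u\in\cS}\|Au\|_s<\infty$ for all $s$ and all $A\in\Psi$ with $\WF(A)\cap\Gamma=\emptyset$. We write $u=O_\cE(r)$ if $u/r$ stays in a bounded set. The following facts are standard.
\begin{itemize}
\item If $\cS$ is bounded, then $\chi_1\cS$ is bounded in some $H^{-s}$.
\item Boundedness is preserved by averaging, by differential operators, by bounded families of compactly supported pseudodifferential operators of a fixed order, and by $\{U_t\}_{0\le t\le t_0}$.
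\item A bounded sequence has a subsequence converging in $\cD'(\cU)$ to an element of $\cE$.
\end{itemize}

Let $\gamma>0$ be the small constant of Lemma \ref{L:cones}. Fix a self-adjoint $B\in\Psi$, with principal symbol in $[0,1]$, such that $\WF(B)\subset\cC_{3\gamma}$ and $B=I$ microlocally near the part of $\cC_{2\gamma}$ over $\supp\chi$. Set
\[
[v]_s\triangleq\|\chi v\|_{-s}+\|(I-B)\chi v\|_\infty.
\]
On each bounded subset of $\cE$, this seminorm is bounded once $s$ is large.

\subsection{The building blocks}
\begin{lemma}\label{L:conf}
Let $\eps,\delta$ be small and $X_0\in K_0$. In case (a), or if $\eps=0$, the process never leaves $K$. In case (b) it does not explode, and $\sup_n\BP(X_{n\delta}\notin K)\le Ce^{-c/\eps^2}$. If $\eps>0$, there is a probability measure $\mu^{\eps,\delta}$, independent of $X_0$, such that for bounded Borel $v$,
\[
\BE v(X_{n\delta})\to\mu^{\eps,\delta}(v),\qquad\frac1n\sum_{k<n}v(X_{k\delta})\to\mu^{\eps,\delta}(v)\quad\text{almost surely}.
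\]
\end{lemma}

In case (a) we therefore identify \eqref{E:SDE} with the localized system. The next result gives the regularity of the law.

\begin{proposition}\label{P:law}
Fix a smooth initial law supported in $K_0$. For every sufficiently large $s$ and every $N$ there is $C$ such that, for small $\eps\ge0$ and $\delta>0$ and all observables $v$,
\begin{equation}\label{E:law}
\sup_n|\BE v(X_{n\delta})|\le C\big([v]_s+\eps^N\|v\|_\infty\big).
\end{equation}
The right side also bounds $\limsup_n|\frac1n\sum_{k<n}v(X_{k\delta})|$. This holds almost surely for every initial point in $K_0$ if $\eps>0$, and for almost every such point if $\eps=0$.
\end{proposition}

The last building block concerns only the ideal flow. Part (iii) is closely related to the resolvent theory of \cite{DG16}, and part (v) to the characterization of rapid mixing in \cite{Dol98}. We give direct proofs.

\begin{proposition}\label{P:flow}
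Let $u$ range over a bounded subset of $\cE$, and let $t\ge0$.
\begin{enumerate}
\item[(i)] $U_tu=O_\cE(1)$.
\item[(ii)] The averages $\frac1t\int_0^tU_\tau u\,d\tau$ converge in $\cD'(\cU)$ to a constant $\mu(u)=O(1)$. This linear functional extends the measure $\mu$, and $\mu(L_0u)=0$.
\item[(iii)] For every $y\in\cE$ there is $v\in\cE$, unique up to a constant, with $L_0v=\mu(y)-y$.
\item[(iv)] If the flow is mixing, then $U_t\varphi\to\mu(\varphi)$ in $\cD'(\cU)$ for every observable $\varphi$.
\item[(v)] Under Assumption \ref{A:mix}, $U_tu-\mu(u)=O_\cE((1+t)^{-m})$ for every $m$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{T:LLN}]
Put $v_t=U_t\varphi-\mu(\varphi)$ and fix a large $s$. The family $(v_t)$ is bounded in $L^\infty$ and in $\cE$. By Rellich's theorem,
\begin{equation}\label{E:Rellich}
v_t\to0\text{ in }\cD'(\cU)\quad\Longrightarrow\quad[\psi v_t]_s\to0\text{ for every smooth }\psi.
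\end{equation}

Suppose that the flow is mixing, and fix $\tau>0$. On $[0,\tau+1]$, Gronwall's inequality shows that $X_t-x_t\to0$ uniformly in probability, uniformly over initial points in $K$. This handles $t\le\tau$. For $t>\tau$, apply the Markov property at the sampling time $t'=\pi_\delta(t-\tau)$. Lemma \ref{L:conf} and \eqref{E:law} give, uniformly in $t$,
\[
|\BE\varphi(X_t)-\mu(\varphi)|\le|\BE v_\tau(X_{t'})|+o(1)\le C[v_\tau]_s+o(1).
\]
The upper limit in \eqref{E:LLN} is thus at most $C[v_\tau]_s+\sup_{t\ge\tau}|\int\rho v_t|$. This tends to zero as $\tau\to\infty$, by Proposition \ref{P:flow}(iv) and \eqref{E:Rellich}.

Conversely, suppose that \eqref{E:LLN} always holds. The function $t\mapsto\int\rho\,U_t\varphi$ is Lipschitz, and $\BE\varphi(X_{n\delta})$ converges as $n\to\infty$ whenever $\eps>0$. Hence $\int\rho\,U_t\varphi$ has a limit, which is $\mu(\varphi)$ by \eqref{E:SRB}. As $\rho$ is arbitrary, $v_t\to0$ in $\cD'(\cU)$. Next, take $\eps=0$ in \eqref{E:law}, let $\delta\to0$, and average over time. This gives $|\mu(v)|\le C[v]_s$ for all observables $v$. By \eqref{E:Rellich}, $\mu(\psi v_t)\to0$ for all $\psi\in C_c^\infty$, so the flow is mixing.
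\end{proof}

\section{Expansions: Proof of Theorems \ref{T:UIT} and \ref{T:AVG}}\label{S:exp}
\subsection{One sampling step and a frequency cutoff}
Let $Pv(x)\triangleq\BE_xv(X_\delta)$. While the held value is $y$, the process has the generator
\[
\cG_y=\{f+g\kappa(y)\}\cdot\nabla+\eps^2L_{01}.
\]
Put $A_mv(x)\triangleq\frac1{m!}(\cG_y^mv)(x)|_{y=x}$. For $m\ge1$ this is a differential operator of order at most $2m$ that annihilates constants and is polynomial in $\eps^2$. Since $\kappa$ is bounded, iterating Dynkin's formula gives, for $v\in C_c^\infty(\cU)$,
\begin{equation}\label{E:step}
\|Pv-P_Mv\|_\infty\le C\delta^{M+1}\|v\|_{C^{2M+2}},\qquad P_M\triangleq\sum_{m=0}^M\delta^mA_m.
\end{equation}

As in \cite{DF12}, we introduce the formal power series
\[
\mathbf P=\sum_{m\ge0}\delta^mA_m,\qquad\mathbf D=\frac{\mathbf P-I}\delta=\sum_\alpha\sm^\alpha D_\alpha,\qquad\mathbf L=\frac{\log\mathbf P}\delta=\sum_\alpha\sm^\alpha L_\alpha.
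\]
All $D_\alpha$ and $L_\alpha$ are differential operators that annihilate constants, and $D_0=L_0$. The notation agrees with \eqref{E:L}. Indeed $A_1=L_0+\eps^2L_{01}$, and the coefficient of $\delta$ in $\mathbf L$ is $A_2|_{\eps=0}-\frac12L_0^2$. The operator $L_0^2$ differs from $2A_2|_{\eps=0}$ only by the term $(g\,D\kappa\,b)\cdot\nabla$, in which $\kappa$ is differentiated.

Fix an even function $\omega\in C_c^\infty(\BR^d;[0,1])$ that equals one near the origin. Let $\Pi_h$ be the Fourier multiplier with symbol $\omega(h\xi)$. For $u\in\cE$ define
\[
\tilde u\triangleq\chi_1\Pi_h(\chi_1u)\in C_c^\infty(\cU),\qquad\text{with }h=\eta^{1/4}.
\]

\begin{lemma}\label{L:cut}
Let $u$ range over a bounded subset of $\cE$, and fix $N$.
\begin{enumerate}
\item[(i)] There is $m_0$ such that $\|\tilde u\|_{C^m}\le C_m\eta^{-(m+m_0)/4}$ for all $m$.
\item[(ii)] If $M$ is large, then $\|(P-P_M)\tilde u\|_\infty\le C\delta\eta^{N+1}$.
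\item[(iii)] If $D$ is a differential operator and $s$ is large, then $[D(\tilde u-u)]_s\le C\eta^{N+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because $\chi_1u$ is bounded in a fixed Sobolev space. By \eqref{E:step} and (i), the norm in (ii) is at most $C\delta\eta^{M-(2M+2+m_0)/4}$, and the exponent tends to infinity with $M$. For (iii), take $n=4N+4$. The symbols $h^{-n}(\omega(h\xi)-1)$ form a bounded family of order $n$. Hence $\chi_1(\Pi_h-I)\chi_1u=O_\cE(h^n)$. This distribution equals $\tilde u-u$ near $\supp\chi$, which proves (iii).
\end{proof}

\subsection{Proof of Theorem \ref{T:UIT}}
\emph{Step 1: the correctors.} Define smooth functions on $\cU$ by
\[
u_0(t)=U_t\varphi,\qquad u_\alpha(t)=\int_0^tU_{t-\tau}\,y_\alpha(\tau)\,d\tau,\qquad y_\alpha\triangleq\sum_{0\ne\beta\le\alpha}L_\beta u_{\alpha-\beta}.
\]
Then $\mathbf u=\sum\sm^\alpha u_\alpha$ is the formal solution of $\partial_t\mathbf u=\mathbf L\mathbf u$ with $\mathbf u(0)=\varphi$. Call a function of $t$ \emph{rapidly decreasing} if it is $O_\cE((1+t)^{-m})$ for every $m$. We claim that there are constants $\bar a_\alpha$ such that $u_\alpha(t)-\bar a_\alpha$ is rapidly decreasing.

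For $\alpha=0$ this is Proposition \ref{P:flow}(v). Assume it for the indices below $\alpha$. Since $L_\beta1=0$, the function $y_\alpha$ is rapidly decreasing. Apply Proposition \ref{P:flow}(ii),(v) to the bounded set $\{(1+\tau)^my_\alpha(\tau):\tau\ge0\}$. We obtain $\mu(y_\alpha(\tau))=O((1+\tau)^{-m})$ and
\[
U_{t-\tau}y_\alpha(\tau)-\mu(y_\alpha(\tau))=O_\cE\big((1+t-\tau)^{-m}(1+\tau)^{-m}\big).
\]
Integrating over $\tau$ proves the claim with $\bar a_\alpha=\int_0^\infty\mu(y_\alpha(\tau))\,d\tau$. The equation $\partial_t\mathbf u=\mathbf L\mathbf u$ then shows that all time derivatives of $u_\alpha$ are rapidly decreasing. We set $a_\alpha(t)=\int\rho\,u_\alpha(t)$. These functions are bounded and have the stated form for $|\alpha|\le1$.

\emph{Step 2: the error in one step.} Put
\[
\bar a=\sum_{|\alpha|\le N}\sm^\alpha\bar a_\alpha,\qquad w(t)=\sum_{|\alpha|\le N}\sm^\alpha u_\alpha(t)-\bar a.
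\]
We apply Lemma \ref{L:cut} to $(1+t)^2w(t)$ and $(1+t)^2\partial_tw(t)$. Choose $M\ge N+1$ so that
\begin{equation}\label{E:rem}
\|(P-P_M)\tilde w(t)\|_\infty\le C\delta\eta^{N+1}(1+t)^{-2}.
\end{equation}
Taylor's formula in $t$ gives
\[
\frac{P_Mw(t)-w(t+\delta)}\delta=\sum_{m=1}^M\delta^{m-1}\Big(A_m-\frac{\partial_t^m}{m!}\Big)w(t)+O_\cE\big(\delta^M(1+t)^{-2}\big).
\]
The sum is a polynomial in $(\delta,\eps^2)$ with rapidly decreasing coefficients. Its terms of degree at most $N$ vanish, because formally $e^{\delta\partial_t}\mathbf u=e^{\delta\mathbf L}\mathbf u=\mathbf P\mathbf u$. So the left side is $O_\cE(\eta^{N+1}(1+t)^{-2})$.

Now consider $q(t)\triangleq P_M\tilde w(t)-\tilde w(t+\delta)$. We have
\[
q(t)=\{P_Mw(t)-w(t+\delta)\}+(P_M-I)(\tilde w-w)(t)-\int_t^{t+\delta}\partial_\tau(\tilde w-w)\,d\tau.
\]
Parts (iii) and (i) of Lemma \ref{L:cut} give, for large $s$,
\[
[q(t)]_s\le C\delta\eta^{N+1}(1+t)^{-2},\qquad\|q(t)\|_\infty\le C\delta\eta^{-(2M+m_0)/4}(1+t)^{-2}.
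\]
The power of $\eps$ in \eqref{E:law} can be taken as large as we like, and $\eps^2\le\eta$. Together with \eqref{E:rem}, this yields
\begin{equation}\label{E:local}
\sup_k\big|\BE\big[\{P\tilde w(t)-\tilde w(t+\delta)\}(X_{k\delta})\big]\big|\le C\delta\eta^{N+1}(1+t)^{-2}.
\end{equation}

\emph{Step 3: summation.} Use \eqref{E:local} with $t=(n-k-1)\delta$ and sum over $0\le k<n$. By the Markov property the sum telescopes. Since $\sum_j\delta(1+j\delta)^{-2}\le C$,
\[
\Big|\BE\big[\tilde w(0)(X_{n\delta})\big]-\int\rho\,\tilde w(n\delta)\Big|\le C\eta^{N+1}.
\]
The function $w(0)=\varphi-\bar a$ is smooth. So $\tilde w(0)$ is uniformly bounded, and it equals $\varphi-\bar a+O(\eta^{N+1})$ on $K$. By Lemma \ref{L:conf}, the first term is $\BE\varphi(X_{n\delta})-\bar a+O(\eta^{N+1})$. Since $\rho$ is smooth,
\[
\int\rho\,(\tilde w-w)(n\delta)=\int(\Pi_h\rho-\rho)\,\chi_1w(n\delta)=O(\eta^{N+1})
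\]
uniformly in $n$. This proves \eqref{E:UIT}.\qed

\subsection{Proof of Theorem \ref{T:AVG} and Corollary \ref{C:num}}
\begin{proof}[Proof of Theorem \ref{T:AVG}]
By Proposition \ref{P:flow}(iii), we can define $u_\alpha\in\cE$ and $c_\alpha\in\BR$ recursively by
\[
y_0=\varphi,\qquad y_\alpha=\sum_{0\ne\beta\le\alpha}D_\beta u_{\alpha-\beta}\ \ (\alpha\ne0),\qquad c_\alpha=\mu(y_\alpha),\qquad L_0u_\alpha=c_\alpha-y_\alpha.
\]
The corresponding formal series satisfy $\mathbf D\mathbf u=\mathbf c-\varphi$. Let $w$ and $\bar c$ be the truncations of $\mathbf u$ and $\mathbf c$ to $|\alpha|\le N$. Choose $M\ge N+1$ as in Lemma \ref{L:cut}(ii). Then $\delta^{-1}(P_M-I)w+\varphi-\bar c=O_\cE(\eta^{N+1})$. By Lemma \ref{L:cut}, the observable
\[
q\triangleq\delta^{-1}(P_M-I)\tilde w+\varphi-\bar c
\]
satisfies $[q]_s\le C\eta^{N+1}$ for large $s$, and $\|q\|_\infty\le C\eta^{-(2M+m_0)/4}$. Also, in the supremum norm,
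\[
\varphi-\bar c=q-\delta^{-1}(P-I)\tilde w+O(\eta^{N+1}).
\]
Average this identity along the sampled trajectory. The sum $\sum_{k<n}(P-I)\tilde w(X_{k\delta})$ is a bounded term plus a martingale with bounded increments, so it is $o(n)$ almost surely. Proposition \ref{P:law}, with a large power of $\eps$, bounds the upper limit of the absolute averages of $q$ by $C\eta^{N+1}$. This proves \eqref{E:AVG}. By uniqueness of asymptotic expansions, enlarging $K_0$ does not change the $c_\alpha$.

To identify the coefficients, write $\mathbf D\mathbf u=\mathbf L\mathbf u'$ with $\mathbf u'=\sum_{m\ge0}(\delta\mathbf L)^m\mathbf u/(m+1)!$. The constant term of $\mathbf u'$ is $u_0$. Applying $\mu$ and using $\mu\circ L_0=0$, we get
\begin{equation}\label{E:c}
\mathbf c-\mu(\varphi)=\mu\big((\mathbf L-L_0)\mathbf u'\big).
\end{equation}
Hence $c_\alpha=\mu(L_\alpha u_0)$ for $|\alpha|=1$. Under Assumption \ref{A:mix}, Proposition \ref{P:flow}(v) allows us to take $u_0=\int_0^\infty\{U_t\varphi-\mu(\varphi)\}\,dt$. The part of this integral beyond time $t$ is $O_\cE(1/t)$, and the last formula of the theorem follows from Proposition \ref{P:flow}(ii).
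\end{proof}

\begin{proof}[Proof of Corollary \ref{C:num}]
For $\eps=0$, the proofs in this section and in Section \ref{S:supp} use only three properties of the one-step map. It preserves $K$. Its iterates approximate $\phi_t$ in every $C^k$ norm on bounded time intervals. Finally, it satisfies \eqref{E:step} with $A_1=L_0$.

Localize $\Phi_\delta$ by multiplying $\Phi_\delta(x)-x$ by the cutoff used for $b$. The first property follows from $V\circ\Phi_\delta=V+\delta L_0V+O(\delta^2)$. The second is the usual convergence theorem for consistent one-step methods, applied also to the variational equations. The third is Taylor's formula in $\delta$ for $Pv=v\circ\Phi_\delta$. So both expansions hold.

The order condition gives $\mathbf P=e^{\delta L_0}+O(\delta^{p+1})$ as formal series, and hence $\mathbf L=L_0+O(\delta^p)$. For $0<i<p$, we conclude that $c_{i0}=0$ by \eqref{E:c}, and that $a_{i0}=0$ by its definition.
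\end{proof}

\section{Proof of the supporting results: Lemma \ref{L:conf} and Propositions \ref{P:law}, \ref{P:flow}}\label{S:supp}
\subsection{Cones and a contraction estimate}
For a diffeomorphism $\Theta$, write $\widehat\Theta(x,\xi)\triangleq(\Theta(x),D\Theta(x)^{-\top}\xi)$. Let $\Gamma'$ be the set of nonzero covectors over $\Lambda$ that annihilate $E^u\oplus\BR b$. The next lemma collects standard consequences of hyperbolicity; compare \cite{DG16}.

\begin{lemma}\label{L:cones}
There are $\gamma,\lambda,C_0>0$ such that, for $x\in\overline\cU$, $t\ge0$ and $(\phi_t(x),\xi)\in\cC_{3\gamma}$,
\begin{equation}\label{E:cones}
|D\phi_t(x)^\top\xi|\ge C_0^{-1}e^{\lambda t}|\xi|,\qquad(x,D\phi_t(x)^\top\xi)\in\cC_{C_0e^{-\lambda t}}.
\end{equation}
For each large $T$, the set $\Gamma'$ has a closed conic neighborhood $\cC'$, lying over $\{V<1\}$, that $\widehat\phi_T$ maps into its interior while multiplying lengths by at least $3$. Every $(x,\xi)\notin\Gamma$ with $x\in\overline\cU$, $\xi\ne0$ and $\xi\cdot b(x)=0$ is sent into the interior of $\cC'$ by an iterate of $\widehat\phi_T$.
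\end{lemma}

\begin{proof}
The maps $D\phi_t$ are uniformly bounded on $E^{cs}$. On the quotient $\BR^d/E^{cs}$ they expand exponentially over $\Lambda$. By continuity and uniform attraction they do so over $\overline\cU$, with a smaller $\lambda$. Consequently $N_x\triangleq E^{cs}(x)^\perp$ is expanded exponentially, and $D\phi_tN_x$ stays uniformly transverse to $E^{cs}$ and approaches $E^u$. For small $\gamma$, a covector $\xi$ as in \eqref{E:cones} therefore satisfies $\xi\cdot v\ge c|\xi|$ for some unit vector $v\in D\phi_tN_x$. This gives the first inequality. The restriction of $D\phi_t^\top\xi$ to $E^{cs}$ has norm at most $C|\xi|$, which gives the inclusion.

Over $\Lambda$, the map $\widehat\phi_t$ expands $\Gamma'$ exponentially and is bounded on the other two summands of the dual splitting. For large $T$, it therefore maps a narrow cone around $\Gamma'$ strictly into itself and expands it. Extend this cone continuously over $\{V\le r\}$, with $r$ small, to obtain $\cC'$.

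Finally, let $\xi\cdot b(x)=0$ and $(x,\xi)\notin\Gamma$. Then $\xi$ does not vanish on $E^s$, so the length of $D\phi_t^{-\top}\xi$ tends to infinity. Its restriction to $D\phi_tN_x\oplus\BR b$ stays bounded. Hence its direction approaches $\Gamma'$.
\end{proof}

The set $\Lambda$ is connected. Let $O$ be the component of $\{V<1\}\cap\{\sigma\sigma^\top>0\}$ that contains it. Fix $T$ as in Lemma \ref{L:cones}, so large that
\[
C_0e^{-\lambda T}\le\min\{\gamma,\tfrac13\},\qquad Q\triangleq\phi_T(\overline\cU)\subset O.
\]
Then $\phi_t(\overline\cU)\subset Q$ for all $t\ge T$. Fix $B'\in\Psi$, with kernel supported in $K\times K$ and principal symbol in $[0,1]$, such that $\WF(B')\subset\cC'$ and $B'=I$ microlocally near $\widehat\phi_T(\cC')$.

The following inequality is a discrete-time form of the radial estimates in \cite{DZ16}; see also \cite{BT07}.

\begin{lemma}\label{L:contr}
Let $\Theta$ be a smooth diffeomorphism of $\BR^d$ equal to the identity outside a fixed ball. Let $a\in C_c^\infty$ and $Su\triangleq a\cdot(u\circ\Theta)$. Let $A\in\Psi$ have principal symbol bounded by one. Suppose that, whenever $(x,\xi)\in\WF(A)$ and $x\in\supp a$, we have $|D\Theta(x)^{-\top}\xi|>2|\xi|$ and $A=I$ microlocally near $\widehat\Theta(x,\xi)$. Then there is $s_0$ such that, for $s\ge s_0$, $N\ge0$ and $u\in H^s$,
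\[
\|ASu\|_s\le\tfrac14\min\{\|u\|_s,\|Au\|_s\}+C\|u\|_{-N}.
\]
Given $s$ and $N$, there is $k$ such that this holds uniformly under $C^k$-small changes of $(\Theta,a)$ that keep $\supp a$ in a small neighborhood of the original support.
\end{lemma}

\begin{proof}
Let $\Theta^*u=u\circ\Theta$ and $\langle D\rangle=(1-\Delta)^{1/2}$. By the change of variables theorem for pseudodifferential operators, $\langle D\rangle^sAS\langle D\rangle^{-s}=Z\Theta^*$, where $Z$ has order zero. The modulus of its principal symbol is at most
\[
\sup_{\WF(A)}|a(x)|\,\big(|\xi|/|D\Theta(x)^{-\top}\xi|\big)^s\le2^{-s}\|a\|_\infty.
\]
The sharp G{\aa}rding inequality gives $\|Zv\|_0\le2^{-s}\|a\|_\infty\|v\|_0+C\|v\|_{-1/2}$. The $L^2$ norm of $\Theta^*$ does not depend on $s$. For large $s$ we therefore get $\|ASu\|_s\le\frac18\|u\|_s+C\|u\|_{s-1/2}$. By interpolation, $\|ASu\|_s\le\frac14\|u\|_s+C\|u\|_{-N}$.

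By hypothesis $AS(I-A)$ is smoothing. Applying the last bound to $Au$ gives the other half of the minimum. The hypotheses are open conditions, and the constants of the calculus depend on finitely many derivatives of $\Theta$ and $a$. This gives the uniformity.
\end{proof}

We use the lemma in three ways, with a common integer $s_0$ and any $s\ge s_0$.

First, apply it with $A=B$ to the push-forward of densities $\nu\mapsto(\phi_t)_*(\chi\nu)$, for $t\in[T,2T+2]$. The diffeomorphism is $\phi_{-t}$, and the hypotheses follow from \eqref{E:cones}. Sub-probability measures are bounded in $H^{-d}$. Hence there are $k,\theta,C$ such that
\begin{equation}\label{E:LY}
\|B\Theta_*(w\nu)\|_s\le\tfrac14\|B\nu\|_s+C
\end{equation}
whenever $\nu$ is a smooth sub-probability density supported in $K$, $\|w-1\|_{C^k(\cU)}\le\theta$, and $\Theta$ is as in the lemma with $\|\Theta-\phi_t\|_{C^k}\le\theta$ for some $t\in[T,2T+2]$.

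Second, apply it with $A=B'$, $a=\chi$ and $\Theta=\phi_T$ to the function $\chi v$. For smooth $v$,
\begin{equation}\label{E:source}
\|B'U_Tv\|_s\le\tfrac14\|B'v\|_s+C\|\chi v\|_{-N}.
\end{equation}

Third, let $S\nu=(\phi_T)_*(\chi\nu)$ and split $\nu=(I-\Pi_{\sqrt h})\nu+\Pi_{\sqrt h}\nu$. Use the lemma on the first part, and the boundedness of $BS$ on $H^{s+1}$ on the second. This gives $\|(I-\Pi_h)BS\nu\|_s\le(\frac14+C\sqrt h)\|\nu\|_s$. By duality, there is $h_0=h_0(s)>0$ such that
\begin{equation}\label{E:sink}
\|\chi U_TB(I-\Pi_{h_0})u\|_{-s}\le\tfrac12\|u\|_{-s}.
\end{equation}

\subsection{Proof of Lemma \ref{L:conf} and Proposition \ref{P:law}}
\begin{proof}[Proof of Lemma \ref{L:conf}]
Consider case (a), or $\eps=0$. Paths have bounded speed in $\{1\le V\le3\}$. If $V(X_t)\in[\frac32,\frac52]$ and $\delta$ is small, then $|X_t-X_{\pi_\delta(t)}|\le C\delta$. So $\frac d{dt}V(X_t)=L_0V(X_t)+O(\delta)<0$, and $K$ is invariant.

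Consider case (b) with $\eps>0$. Dissipativity excludes explosion. Apply Gronwall's inequality and the exponential martingale inequality on consecutive intervals of length $\delta\lceil T/\delta\rceil$. For some $c_0>0$, this gives
\[
\BP_x(X_t\notin K)\le C(1+t)e^{-c_0/\eps^2}\qquad\text{if }x\in K_0,\ \text{ or if }x\in K\text{ and }t\ge T.
\]
For small $\vartheta>0$, the function $H=\exp(\vartheta|x|^2/\eps^2)$ satisfies $\cG_yH\le-H+e^{C/\eps^2}$ for all $y$. So there is $R_0$ with $\sup_t\BP(|X_t|>R_0)\le e^{-c_0/\eps^2}$.

Since $\cA$ is dense and $\sigma\sigma^\top>0$, each point can be steered into $\cA$ in unit time by $\dot z=b(z)+\sigma(z)v$ with $\int|v|^2\le c_0/2$. Continue with $v=0$. By compactness, finitely many such controls bring all points of $\{|x|\le R_0\}$ into $\{V<1\}$ by a common time $T_1\ge T$. Let $t_1=\delta\lceil T_1/\delta\rceil$. When the drift $\sigma v$ is added to \eqref{E:SDE}, the event $\{X_{t_1}\in K\}$ has probability at least $\frac12$ for small $\eps,\delta$. By Girsanov's theorem and the Cauchy--Schwarz inequality,
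\[
\BP_x(X_{t_1}\in K)\ge q\triangleq\tfrac14e^{-c_0/(2\eps^2)},\qquad|x|\le R_0.
\]
Thus $p(t)=\BP(X_t\notin K)$ satisfies $p(t+t_1)\le(1-q)p(t)+Ce^{-c_0/\eps^2}$ at sampling times. It follows that $p(n\delta)\le Ce^{-c_0/(2\eps^2)}$.

Finally, let $\eps>0$. For a fixed held value, the diffusion killed on leaving a smooth, connected, relatively compact subdomain of $O$ has a positive density. This density is continuous in its arguments and in the held value. So the one-step kernels from a compact subset of $O$ dominate a common multiple of Lebesgue measure on any given compact subset of $O$. In case (a), a fixed compact neighborhood of $Q$ is reached from every point of $K$ with probability at least $\frac12$, so Doeblin's condition holds on $K$. In case (b) the minorization holds on every compact set, and $|x|^2$ is a Lyapunov function. In both cases the sampled chain is aperiodic and positive Harris recurrent, which gives the two limits \cite{MT09}.
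\end{proof}

\begin{proof}[Proof of Proposition \ref{P:law}]
\emph{Step 1: reduction.} If $\nu$ is a sub-probability measure supported in $K$, then
\begin{equation}\label{E:pair}
|\nu(v)|\le\|B\nu\|_s\|\chi v\|_{-s}+\|(I-B)\chi v\|_\infty.
\end{equation}
To prove \eqref{E:law}, it is therefore enough to find such a $\nu$ with $\|B\nu\|_s\le C$ within total variation distance $C\eps^N$ of the law of $X_{n\delta}$.

\emph{Step 2: good blocks.} Let $\Theta_t^{\eps,\delta}$ be the map $X_0\mapsto X_t$ of the localized system. It is smooth, because on each sampling interval it comes from a stochastic flow depending smoothly on the held value \cite{Kun90}. It is the identity outside a fixed ball. For all $k$ and $p\ge2$,
\[
\sup_{t\le2T+2}\|\Theta_t^{0,\delta}-\phi_t\|_{C^k}\le C\delta,\qquad\BE\sup_{t\le2T+2}\|\Theta_t^{\eps,\delta}-\Theta_t^{0,\delta}\|_{C^k}^p\le C\eps^p.
\]
Indeed, each derivative in $X_0$ solves a linear equation with bounded coefficients, forced by a polynomial in the lower derivatives. The Burkholder--Davis--Gundy and Gronwall inequalities, applied to running suprema, give these estimates at each initial point by induction on the order. The Sobolev embedding then gives the $C^k$ norms.

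Take $k\ge s+1$ and $\theta$ as in \eqref{E:LY}. Fix $\zeta\in C_c^\infty(O;[0,1])$ with $\zeta=1$ near $Q$. A \emph{block} is an interval of length at most $2T+2$ between two sampling times. Call it \emph{good} if the localized solution map started at its left end stays within $\theta$ of the flow in $C^k$ throughout the block. For small $\delta$, a block fails to be good with probability at most $C_p\eps^p$, for every $p$. After decreasing $\theta$, the following holds on a good block. The solution maps are diffeomorphisms. The true and localized trajectories from $K$ coincide, and those from $K_0$ stay in $K$. If the length is at least $T$, then $K$ is mapped into $\{\zeta=1\}\subset K$.

\emph{Step 3: times $n\delta\le1/\eps$.} This range contains all times if $\eps=0$. If $n\delta\le2T+2$, we use one block, and when it is good the image of $\rho$ is bounded in $H^s$. Otherwise, divide $[0,n\delta]$ into blocks of length at least $T$. They are all good with probability at least $1-C\eps^N$. On this event, iterating \eqref{E:LY} with $w=1$ shows that the image $\nu$ of $\rho$ satisfies $\|B\nu\|_s\le C$. Integrating $\nu$ over the event gives the required measure.

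\emph{Step 4: times $n\delta>1/\eps$.} Choose a sampling time $t$ with $n\delta-t\in[\frac1{4\eps},\frac1{2\eps}]$. Let $Y$ solve the localized system, started from the position of $X$ at time $t-\delta\lceil T/\delta\rceil$. Let $\nu'$ be the law of $Y_t$ multiplied by $\zeta$. By Lemma \ref{L:conf} and Step 2, $\nu'$ is within $C\eps^N$ of the law of $X_t$ in total variation.

We regularize $\nu'$ by the method of \cite{FP10,DR14}. Let $j_r$ be a standard mollifier at scale $r$. For $\|\psi\|_\infty\le1$, put $\psi_r=\psi*(j_r-j_{r/2})$; its Lipschitz constant is at most $C/r$. For small $\tau$, let $Y'=Y_{t-\tau}+\eps\sigma(Y_{t-\tau})(W_t-W_{t-\tau})$, with the localized $\sigma$. Then $\BE|Y_t-Y'|\le C\tau$ and $\BE|Y_t-Y_{t-\tau}|\le C\sqrt\tau$. Given $Y_{t-\tau}\in\supp\zeta$, the variable $Y'$ is Gaussian with covariance at least $c\eps^2\tau I$. Therefore
\[
|\nu'(\psi_r)|\le\big|\BE[\zeta(Y_{t-\tau})\psi_r(Y')]\big|+C\Big(\sqrt\tau+\frac\tau r\Big)\le C\Big(\frac r{\eps\sqrt\tau}+\sqrt\tau+\frac\tau r\Big).
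\]
With $\tau=r^{4/3}$ we get $\|\nu'*(j_r-j_{r/2})\|_{L^1}\le Cr^{1/3}/\eps$. Summing over dyadic scales gives $\|\nu'-\nu'*j_r\|_{TV}\le Cr^{1/3}/\eps$.

Take $r=\eps^{3N+3}$. At a cost of $C\eps^N$, we may replace the law of $X_t$ by $\nu'*j_r$. This smooth density is supported in $K$, and its $H^s$ norm is at most $\eps^{-C}$. Now argue as in Step 3 on $[t,n\delta]$, which contains at least $c/\eps$ blocks. By \eqref{E:LY}, the resulting measure satisfies $\|B\nu\|_s\le C+4^{-c/\eps}\eps^{-C}\le C$. This proves \eqref{E:law}.

\emph{Step 5: time averages.} For $\eps>0$, let $n\to\infty$ in \eqref{E:law} and use Lemma \ref{L:conf}.

For $\eps=0$, let $\Phi$ be the one-step map, $m=\lceil T/\delta\rceil$, and $\bar v=\frac1m\sum_{j=m}^{2m-1}v\circ\Phi^j$. Fix a smooth probability density $\nu_0$ that is supported in $K$ and positive on $K_0$. For real $z$, define probability densities by
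\[
\nu_{n+1}=(\Phi^m)_*(w_n\nu_n),\qquad w_n=e^{z\bar v}/\nu_n(e^{z\bar v}).
\]
If $|z|$ is small, depending on $v$, then $\|w_n-1\|_{C^k(\cU)}\le\theta$ for all $n$. So \eqref{E:LY} gives $\|B\nu_n\|_s\le C$, and then $\|B(\Phi^j)_*\nu_n\|_s\le C$ for $m\le j<2m$. These constants do not depend on $v$ or $z$. By \eqref{E:pair}, $|\nu_n(\bar v)|\le C[v]_s$. Hence
\[
\int\exp\Big(z\sum_{i<n}\bar v\circ\Phi^{mi}\Big)d\nu_0=\prod_{i<n}\nu_i(e^{z\bar v})\le\exp\big(n\{C|z|[v]_s+z^2\|v\|_\infty^2\}\big).
\]
Apply Markov's inequality and the Borel--Cantelli lemma with both signs of $z$. We find that, $\nu_0$-almost everywhere,
\[
\limsup_n\Big|\frac1n\sum_{i<n}\bar v\circ\Phi^{mi}\Big|\le C[v]_s+|z|\,\|v\|_\infty^2.
\]
The left side equals $\limsup_n|\frac1n\sum_{i<n}v\circ\Phi^i|$. Letting $z\to0$ along a sequence finishes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{P:flow}}
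\emph{Step 1: smooth functions.} Let $A\in\Psi$ with $\WF(A)\cap\Gamma=\emptyset$. By Lemma \ref{L:cones} and compactness, we can write $A=A'+A''$ and find a positive multiple $t_A$ of $T$ with two properties: $\widehat\phi_{t_A}(\WF(A'))\subset\widehat\phi_T(\cC')$, and $\xi\cdot b\ne0$ on $\WF(A'')$. Then $A'U_{t_A}(I-B')$ is smoothing, and $L_0$ is elliptic on $\WF(A'')$. Since $L_0$ commutes with $U_t$, we obtain for smooth $v$, integers $s\ge s_0$ and any $N$,
\begin{equation}\label{E:off}
\|AU_{t_A}v\|_s\le C\big(\|B'v\|_s+\|L_0^sv\|_{L^\infty(\cU)}+\|\chi v\|_{-N}\big).
\end{equation}
Let $\varphi$ range over a bounded subset of $C^\infty(\overline\cU)$, and take $v=U_t\varphi$. The last two terms are bounded uniformly in $t$. So is the first, by iterating \eqref{E:source}. Hence
\begin{equation}\label{E:smooth}
U_t\varphi=O_\cE(1),\qquad t\ge0.
\end{equation}

\emph{Step 2: proof of (i) and (ii).} Choose $s\ge s_0$ such that $\chi u$ is bounded in $H^{-s}$. With $h_0$ as in \eqref{E:sink}, put
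\[
Ru\triangleq U_TB(I-\Pi_{h_0})\chi u,\qquad Gu\triangleq(I-B)\chi u+B\Pi_{h_0}\chi u.
\]
The operator $R$ preserves boundedness in $\cE$. The operator $G$ maps bounded subsets of $\cE$ to bounded subsets of $C^\infty(\overline\cU)$. Since $\chi=1$ on $\phi_T(\cU)$, we have on $\cU$
\begin{equation}\label{E:RG}
U_Tu=Ru+U_TGu,\qquad\|\chi Ru\|_{-s}\le\tfrac12\|\chi u\|_{-s}.
\end{equation}

By \eqref{E:cones}, $\WF(R^mv)\subset\cC_{C_0e^{-\lambda mT}}$ for every distribution $v$ and $m\ge1$. So for $A$ as in Step 1, there is $m$ such that $AR^m$ is smoothing. For $n\ge m$, every Sobolev norm of $AR^nu$ is then at most $C\|\chi R^{n-m}u\|_{-s}\le C2^{-n}$. Therefore $r_n\triangleq R^nu=O_\cE(2^{-n})$, and $\varphi_n\triangleq Gr_n$ is $O(2^{-n})$ in $C^\infty(\overline\cU)$. Iterating \eqref{E:RG} gives
\begin{equation}\label{E:dec}
U_tu=U_{t-nT}\,r_n+\sum_{k<n}U_{t-kT}\,\varphi_k,\qquad n=\lfloor t/T\rfloor.
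\end{equation}
Part (i) follows from \eqref{E:smooth}. By \eqref{E:SRB} and dominated convergence, the time averages of \eqref{E:dec} converge in $\cD'(\cU)$ to the constant $\mu(u)\triangleq\sum_k\mu(\varphi_k)=O(1)$. By \eqref{E:SRB} again, this is the usual integral when $u$ is smooth. The time average of $U_\tau L_0u$ is $(U_tu-u)/t$, which tends to zero by (i). This proves (ii).

\emph{Step 3: proof of (iii).} If $v\in\cE$ and $L_0v=0$, then $U_tv=v$, so $v$ is constant by (ii). This gives uniqueness.

For existence, apply Step 2 to $u=y$, and let $J=\int_0^TU_\tau\,d\tau$. We have $U_T(r_k-\varphi_k)=r_{k+1}$ and $U_T=I+L_0J$. Summing over $k$ gives
\[
y=\sum_k\varphi_k-L_0J\sum_k(r_k-\varphi_k).
\]
It is therefore enough to treat $y=\varphi\in C^\infty(\overline\cU)$ with $\mu(\varphi)=0$.

Let $v_t$ be $\int_0^tU_\tau\varphi\,d\tau$ minus the constant that makes $\int\chi v_t=0$. Then $L_0v_t=U_t\varphi-\varphi$. So $L_0^jv_t$ is bounded in $L^\infty(\cU)$ for each $j\ge1$. For each fixed $t_0$, the difference
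\[
U_{t_0}v_t-v_t=\int_0^{t_0}(U_{t+\tau}\varphi-U_\tau\varphi)\,d\tau
\]
is bounded in $\cE$ and in $L^\infty(\cU)$, uniformly in $t$.

Put $n_t=1+\|\chi v_t\|_{-s_0-1}$ and $\hat v_t=v_t/n_t$. Taking $t_0=T$ shows that $\hat v_t$ is bounded in $\cD'(\cU)$. With \eqref{E:source}, it also gives $\|B'\hat v_t\|_s\le\frac14\|B'\hat v_t\|_s+C$ for every $s\ge s_0$. These norms are finite because $\hat v_t$ is smooth, so they are bounded. Taking $t_0=t_A$ and using \eqref{E:off}, we get $\hat v_t=O_\cE(1)$. Now \eqref{E:RG} with $s=s_0$ gives $\|\chi\hat v_t\|_{-s_0}\le\frac12\|\chi\hat v_t\|_{-s_0}+C$. Hence $(\chi\hat v_t)$ is precompact in $H^{-s_0-1}$.

Suppose that $n_t\to\infty$ along a sequence. A subsequence of $\hat v_t$ then converges to some $v\in\cE$ with $L_0v=0$, $\int\chi v=0$ and $\|\chi v\|_{-s_0-1}=1$. This contradicts the fact that $v$ must be constant. So $v_t=O_\cE(1)$. The averages $\frac1t\int_0^tv_\tau\,d\tau$ therefore have a limit point $v\in\cE$, and $L_0v=-\varphi$ by (ii).

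\emph{Step 4: proof of (iv).} We transfer mixing from $\mu$ to Lebesgue measure by stable holonomy. Let $\mu(\varphi)=0$, and let $\psi$ be smooth and supported in a fixed compact subset of $\cU$. Push $\psi\,dx$ forward for a fixed time and use a partition of unity. We may then assume that $\psi$ is supported in a very small ball around some $z\in\Lambda$. By Fubini's theorem, it suffices to consider $\int_\Sigma\psi\,U_t\varphi$, where $\Sigma$ is an affine disc parallel to $E^u(z)\oplus\BR b(z)$.

We use the following classical facts \cite{BR75,PS82,FH19}. A neighborhood of $z$ in $\Lambda$ is a union of local weak unstable manifolds $\Sigma_y$, indexed by the points $y\in\Lambda$ of the local strong stable manifold of $z$. There $\mu=\int p\,d\mathrm{vol}_{\Sigma_y}\,\hat\mu(dy)$ with a positive density $p$. The strong stable holonomy $H$ maps each $\Sigma_y$ to $\Sigma$ and is absolutely continuous, with Jacobian $J_H$. The functions $y,p,H,J_H$ are H\"older continuous on this neighborhood, uniformly in $\Sigma$.

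Choose a Lipschitz function $\zeta_0(y)$, supported near $z$, with $\int\zeta_0\,d\hat\mu=1$. Then $\psi^*=\zeta_0(y)\,(\psi\circ H)\,J_H/p$ has H\"older norm at most $C\|\psi\|_{C^1}$ on $\Lambda$. Since the flow contracts strong stable manifolds,
\begin{equation}\label{E:hol}
\int_\Sigma\psi\,U_t\varphi=\mu\big(\psi^*\cdot(U_t\varphi)\circ H\big)=\mu(\psi^*\,U_t\varphi)+O\big(e^{-\lambda t}\|\psi\|_{C^1}\|\varphi\|_{C^1(\cU)}\big).
\end{equation}
If the flow is mixing, this tends to zero, and (iv) follows by dominated convergence.

\emph{Step 5: proof of (v).} Under Assumption \ref{A:mix}, extend $\psi^*$ to a H\"older function on $\BR^d$ and mollify it at scale $t^{-a/(2k)}$. Then \eqref{E:hol} gives, for some $a'>0$ and every smooth $\varphi$,
\[
\Big|\int\psi\,\{U_t\varphi-\mu(\varphi)\}\,dx\Big|\le C(1+t)^{-2a'}\|\psi\|_{C^1}\|\varphi\|_{C^k(\cU)}.
\]
Write $Q_tu\triangleq U_tu-\mu(u)$. For $A$ as in Step 1, interpolation and \eqref{E:smooth} give
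\[
\|AQ_t\varphi\|_s\le\|AQ_t\varphi\|_{-d-1}^{1/2}\,\|AQ_t\varphi\|_{2s+d+1}^{1/2}\le C(1+t)^{-a'},
\]
uniformly for $\varphi$ in a bounded subset of $C^\infty(\overline\cU)$. The exponent $a'$ does not depend on $A$ or $s$. Inserting this into \eqref{E:dec}, we find that $Q_tu=O_\cE((1+t)^{-a'})$ on every bounded subset of $\cE$. Finally, $Q_t=(Q_{t/n})^n$ for each integer $n\ge1$. Applying the last estimate $n$ times gives $Q_tu=O_\cE((1+t)^{-na'})$, which is (v).\qed

\section*{Conclusions}
Time-independent error bounds for sampled systems with small noise do not require contraction, provided that one compares statistics. On a uniformly hyperbolic attractor, and with noise as in Assumption \ref{A:noise}, long-run averages have a complete expansion in $\delta$ and $\eps^2$. Under polynomial mixing, so do expectations from smooth initial laws, uniformly over the sampling times. The drift identified in \cite{DS24} still determines the first-order effect of sampling. The series are asymptotic, and we do not claim that they converge. Uniform hyperbolicity is essential to the proofs, so attractors containing an equilibrium, such as the Lorenz attractor, are not covered.

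\end{document}
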